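# How Many Samples Does Model Agnostic Reweighting Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

MAPLE (Zhou et al., 2022) removes spurious correlations by reweighting the training samples, and aims at weights that can be reused across models. In the linear case such weights exist at the population level. We ask how large a training set must be before they exist on it. We study unregularized least squares on Gaussian data with $d_c$ core features, $d_s$ spurious features of total strength $s$, and $d=d_c+d_s$.

For $k\le d_c\le d_s$ and $d_s$ above a constant, exactly debiasing the full model and $k$ submodels with one weight vector takes $d\sqrt{1+s}\,(1+s/k)^{k/2}$ samples in the worst case, up to polynomial factors in $k$. If $d_c\ge s+1$, debiasing all submodels takes $e^{\Theta(s)}$ samples up to polynomial factors in $d$, even when a small constant excess risk is allowed. For submodels that keep all the spurious features, memorization avoids this exponential cost. When $\varepsilon$ is small, $\varepsilon s$ and $d_c$ are large enough, and $d_s\to\infty$, the sample size needed for excess risk $\varepsilon$ is $d\,(\varepsilon s)^{\Theta(1/\varepsilon)}$. The lower bounds hold for all nonnegative weights, including weights chosen with full knowledge of the distribution.

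## 1. Introduction

A model trained by empirical risk minimization can rely on features whose correlation with the label disappears at test time. Sample reweighting is an attractive remedy because it changes only the data. Once good weights are found, one may hope to train any model on them.

Zhou et al. (2022) pursue this idea with MAPLE, a bilevel method that learns one weight per training sample. They report that weights found with one network transfer to another, and they prove two results. Their Theorem 4.5 gives a population weight function under which least squares returns the optimal debiased predictor. Their Theorem 4.6 bounds the gap between the learned weights and the best weights in a finite search space, with no dependence on model size.

Neither result says how good the best weights on a finite training set are. The population weight makes the spurious features independent of the label and the core features, so it debiases every linear submodel at once. We determine how much of this property survives sampling, in a Gaussian instance of their setting.

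The obstruction is simple. Every model that sees the spurious feature can use it as a shortcut. For $k$ models to reject the shortcut under the same weights, some training sample must favor their debiased predictors over it on average. Such samples become exponentially rare as $k$ grows. Large models can get around this by memorizing a few samples, at a small cost in test risk.

Our contributions are as follows.

- **Exact debiasing.** For the full model and $k\le d_c$ submodels, we determine the worst-case sample size up to a factor $O((k+1)^3)$, provided $d_s\ge d_c$ and $d_s$ exceeds a constant. The lower bound uses nested models (Theorem 4.1).
- **Constant accuracy.** An exponential lower bound persists at excess risk $1/100$, for models with at most two parameters (Theorem 4.2 and Corollary 4.3).
- **Wide models.** For models that keep all spurious features, we find the exponent of the trade-off between accuracy and sample size up to constants. This holds as $d_s\to\infty$, for small $\varepsilon$, large $\varepsilon s$ and $d_c\ge\varepsilon^{-1}\log(\varepsilon s)$ (Theorem 4.4).

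## 2. Related Work

**Reweighting.** Stable learning seeks weights that decorrelate the features (Kuang et al., 2020). Chatterjee and Diaconis (2018) relate the sample size of importance sampling to the exponential of a Kullback–Leibler divergence. Their lower bound concerns likelihood ratio weights, whereas ours allow each weight to depend on the whole sample. Sagawa et al. (2020) show that memorization through noise features can defeat reweighting. Our construction for wide models uses the same mechanism to help it.

**Random convex hulls.** Exact weights exist when the origin lies in the convex hull of the sample gradients. Wendel (1962) solved the symmetric case. For one model, the problem amounts to linear separability of the residual signs, a question of the type settled by Candès and Sur (2020). We therefore do not claim the case $k=0$ of Theorem 4.1 as new. The closest general result is that of Hayakawa et al. (2023), who place the sample size between $1/(2\alpha)$ and $(3D+1)/\alpha$ for $D$ constraints of Tukey depth $\alpha$. We use their upper bound. The estimate of the depth, the factor $d_s$ in our lower bound and the results on approximate debiasing need further arguments.

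**Teaching and data selection.** Zhu et al. (2017) design one training set for several learners. Ma et al. (2018) select a subset of a random sample for one learner. Hanneke et al. (2025) and Zhang (2026) ask how few weighted samples can reproduce the fit to a given dataset. We ask how large a random pool must be to contain a common solution for many learners.

**Techniques.** We use exponential tilting, Gordon's theorem with the polar cone estimate of width (Chandrasekaran et al., 2012), and the block decomposition of Candès et al. (2006). The staged selection in Appendix D resembles the encoder for sparse regression codes of Venkataramanan et al. (2014).

## 3. Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants, which may change from line to line. For weights $w\in[0,\infty)^n$ and functions $f,f'$ of a sample, let $\langle f,f'\rangle_w=\sum_iw_if_if'_i$ and $\|f\|_w^2=\langle f,f\rangle_w$.

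### 3.1 Data

We use a multivariate version of Example 1 of Arjovsky et al. (2019). Let $z_c=(u_0,\dots,u_{d_c-1})$, $\eta_0\in\mathbb R$ and $\nu\in\mathbb R^{d_s}$ be independent standard Gaussians. The training distribution $\mathbb P$ is given by
$$y=u_0+\eta_0,\qquad z_s=\mu y+\nu,\qquad s=|\mu|^2>0 .$$
The input is $x=S[z_c;z_s]$ for an invertible matrix $S$. Least squares is invariant under $S$, so it plays no further role. After a rotation we may write
$$\nu=(\xi,g),\qquad z_s=(z,g),\qquad z=\sqrt s\,y+\xi,\qquad g\in\mathbb R^p,\quad p=d_s-1 .$$

The test distribution is $\mathbb P(y,z_c)\mathbb P(z_s)$, which is the distribution produced by the population weight of Zhou et al. (2022). If $\phi$ is linear in $z_c$, the squared error test risk of $f=\phi+\langle\theta,z_s\rangle$ is
$$\mathcal R(f)=\mathbb E(y-\phi)^2+|\theta|^2+2s\theta_1^2. \tag{1}$$

### 3.2 Models and Weights

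**Definition 3.1.** A *model* is a space $F=A\oplus B$, where $A$ is a space of linear forms in $z_c$ and $B$ is a space of linear forms in $z_s$. Its *debiased predictor* $\bar f_F$ is the $L^2(\mathbb P)$ projection of $y$ on $A$. The model is *wide* if $\dim B=d_s$, and *full* if also $\dim A=d_c$.

By (1), $\bar f_F$ is the unique minimizer of $\mathcal R$ on $F$. Hence the population weight debiases all models simultaneously.

**Definition 3.2.** A vector $w\in[0,\infty)^n$ *$\varepsilon$-debiases* $F$ if $\|y-f\|_w^2$ has a unique minimizer $\hat f$ on $F$ and $\mathcal R(\hat f)\le\mathcal R(\bar f_F)+\varepsilon$. For a family $\mathcal F$ of models, $N_\varepsilon(\mathcal F)$ is the least $n$ such that, with probability at least $1/2$ over $n$ independent samples, some $w$ $\varepsilon$-debiases every $F\in\mathcal F$.

Extra samples can be given weight zero, so this probability is nondecreasing in $n$. A lower bound on $N_\varepsilon$ applies to MAPLE with any outer objective, optimizer and validation set.

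## 4. Sample Complexity of Model Agnostic Reweighting

### 4.1 Exact Debiasing

Put $\Gamma_0=\sqrt{1+s}$ and $\Gamma_k=\sqrt{1+s}\,(1+s/k)^{k/2}$ for $k\ge1$.

**Theorem 4.1 (Finitely many models).** *Let $0\le k\le d_c$.*

*(a) If $\mathcal F$ consists of the full model and at most $k$ others, then*
$$N_0(\mathcal F)\le C(k+1)^2\,d\,\Gamma_k .$$
*With $k=d_c$, this bound holds for the family $\mathcal F_{\rm all}$ of all models.*

*(b) If $d_s\ge C$, there is a chain $\mathcal F$ of $k+1$ nested wide models, ending in the full model, such that*
$$N_0(\mathcal F)\ge \frac{c\,d_s\,\Gamma_k}{k+1}.$$

For fixed $k$ and $d_s\ge d_c$, the bounds agree up to constants. Suppose, for example, that each spurious feature has unit strength, so that $s=d_s$. The full model alone then needs order $d^{3/2}$ samples, and each additional model multiplies the worst-case requirement by order $\sqrt d$.

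### 4.2 Approximate Debiasing

The growth in $k$ does not depend on asking for exact equality.

**Theorem 4.2 (Constant accuracy).** *For $1\le k\le d_c-1$, there is a family $\mathcal F$ of $k+1$ models, each of dimension at most two, such that*
$$N_{1/100}(\mathcal F)\ge\frac12\Big(1+\frac{s}{49k}\Big)^{k/2}.$$

**Corollary 4.3 (All models).** *If $d_c\ge s+1$ and $0\le\varepsilon\le1/100$, then*
$$\tfrac12e^{s/100}\le N_\varepsilon(\mathcal F_{\rm all})\le Cd^3\sqrt{1+s}\;e^{s/2}.$$

By Theorem 4.1(a), any single model can be debiased exactly with $O(d(1+s))$ samples. The exponential cost comes from requiring the same weights to serve all of them.

### 4.3 Wide Models

Theorem 4.1(b) uses wide models and exact debiasing. Theorem 4.2 uses narrow models and approximate debiasing. The remaining combination behaves differently.

**Theorem 4.4 (Wide models).** *There are absolute constants $c,C>0$ with the following property. Fix $0<\varepsilon\le c$, $s\ge C/\varepsilon$ and $d_c\ge\varepsilon^{-1}\log(\varepsilon s)$. For all sufficiently large $d_s$, the family of all wide models satisfies*
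$$d\,(\varepsilon s)^{c/\varepsilon}\le N_\varepsilon(\mathcal F_{\rm wide})\le d\,(\varepsilon s)^{C/\varepsilon}.$$
*The upper bound holds for every fixed $d_c\ge1$, with weights that take only two nonzero values.*

In this regime, debiasing all wide models to accuracy $\varepsilon$ costs as much as debiasing order $1/\varepsilon$ models exactly, up to constants in the exponent.

The construction puts large weights on about $\varepsilon d/25$ samples, which we call anchors. Their span nearly contains a vector whose only nonzero entry is the spurious coordinate $z$. A wide model can fit the anchors with little loss in test risk, and doing so constrains its coefficient on $z$. The construction uses knowledge of $z_s$ and $\mu$, so it is an existence result.

A population weight function cannot do the same with moderate variance.

**Proposition 4.5 (Population weights).** *Let $k=d_c-1\ge1$, and let $w(x,y)\ge0$ satisfy $\mathbb Ew=1$. Suppose that in every wide model, a minimizer of the weighted population loss has excess test risk at most $1/100$. Then*
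$$\mathbb Ew^2\ge2^{-1/2}\Big(1+\frac{s}{13k}\Big)^{k/2}.$$

For $d_c\ge s+1$, this second moment is exponential in $s$. At fixed $\varepsilon$, the number of samples per parameter in Theorem 4.4 is polynomial in $s$.

## 5. Conclusion

In the Gaussian linear case, the population guarantee behind MAPLE extends to polynomially many samples for one model. For a weight vector shared by all models, the sample size must be exponential in the spurious strength once $d_c\ge s+1$. Very wide models admit a polynomial alternative whose degree is of order $1/\varepsilon$. These results are consistent with the validation bound of Zhou et al. (2022), since they limit the best weights to which that bound compares. We have not determined the constant in the exponent of Theorem 4.4, or treated regularized or nonlinear training.

# Supplementary Materials

Appendix A states the results we quote. Appendix B proves Theorem 4.1. Appendix C proves Theorem 4.2, Corollary 4.3 and Proposition 4.5. Appendices D and E prove the two halves of Theorem 4.4.

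## A. Quoted Results

**(A1)** (Hayakawa et al., 2023, Theorem 16.) Let $X$ be a random vector in $\mathbb R^D$, and let $\alpha=\inf_{a\ne0}\Pr(\langle a,X\rangle\le0)>0$. For some $n\le(3D+1)/\alpha$, the convex hull of $n$ independent copies of $X$ contains $0$ with probability at least $1/2$.

**(A2)** (Gordon, 1988.) Let $K$ be a closed subset of the unit sphere of $\mathbb R^n$, with width $\omega(K)=\mathbb E\sup_{a\in K}\langle Z,a\rangle$, where $Z$ is standard Gaussian. Let $G$ be an $n\times p$ standard Gaussian matrix with $p\ge2$. If $\omega(K)\le\sqrt p/2$, then $K$ meets $\ker G^\top$ with probability at most $e^{-cp}$.

**(A3)** (Yamazato, 1978.) Self-decomposable laws on $\mathbb R$ are unimodal. This class contains the gamma laws and is closed under affine maps and independent sums.

**(A4)** (Vershynin, 2018.) A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For an $m\times p$ standard Gaussian matrix with $m\le p$, the largest and smallest singular values have means in $[\sqrt p-\sqrt m,\sqrt p+\sqrt m]$. For an isotropic vector in $\mathbb R^D$ with sub-Gaussian norm $O(1)$ and $0<\delta<1$, a sample of size $CD/\delta^2$ estimates the second moments of all linear forms within a factor $1\pm\delta$, with probability at least $1-2e^{-D}$.

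## B. Proof of Theorem 4.1

### B.1 A Bound on the Depth

**Lemma B.1.** *Let $P$ be a standard Gaussian law, and let $q\neq0$ be a quadratic form with at most $\ell\ge1$ positive eigenvalues. If $Q$ is a nondegenerate Gaussian law with $\mathbb E_Qq=0$, then $P(q\le0)\ge c\,e^{-\mathrm{KL}(Q\|P)}/\ell$.*

*Proof.* Consider $W=\sum_j\beta_j(Z_j^2-1)$, with independent standard Gaussians $Z_j$ and variance $\sigma^2>0$. Since $\mathbb EW^4\le15\sigma^4$, Hölder's inequality gives $\mathbb EW_+=\mathbb EW_-\ge c\sigma$. The Paley–Zygmund and Chebyshev inequalities then give absolute constants $c_0,C_0$ such that
$$\Pr(c_0\sigma\le W\le C_0\sigma)\ge c_0,\qquad \Pr(-C_0\sigma\le W\le-c_0\sigma)\ge c_0. \tag{2}$$
By (A3), the density of $W$ at any point dominates its values on one side of that point. So the density is at least $c/\sigma$ on $[-c_0\sigma,c_0\sigma]$, and
$$\mathbb E\big[e^W1_{W\le0}\big]\ge c/(1+\sigma). \tag{3}$$

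If $\mathbb E_Pq\le0$, the lemma follows from (2). Assume $\mathbb E_Pq>0$. The form $q$ is indefinite because $\mathbb E_Qq=0$. Thus $M(t)=\mathbb E_Pe^{-tq}$ decreases at $0$ and diverges at a finite positive point, and it has a stationary point $t>0$.

Under the law $dP_t=e^{-tq}dP/M(t)$, the variable $tq$ has mean zero. It is therefore distributed as $W$ with $\beta_j=t\lambda_j/(1+2t\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $q$. At most $\ell$ of the $\beta_j$ are positive, each is below $1/2$, and $\sum_j\beta_j=0$. Hence $\sum_j|\beta_j|\le\ell$ and $\sigma\le\sqrt2\,\ell$. By (3),
$$P(q\le0)=M(t)\,\mathbb E_{P_t}\big[e^{tq}1_{q\le0}\big]\ge cM(t)/\ell .$$
Finally, Jensen's inequality gives $\log M(t)\ge-t\,\mathbb E_Qq-\mathrm{KL}(Q\|P)=-\mathrm{KL}(Q\|P)$. ∎

### B.2 Upper Bound

The residual of $\bar f_F$ is $r_F=\eta_0+(u_0-\bar f_F)$. In both cases of part (a), there is a $k$-dimensional space $U$ of core forms that contains every $u_0-\bar f_F$. Let
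$$\mathcal Q=\operatorname{span}\{r_Ff: F\in\mathcal F,\ f\in F\}.$$
The normal equations for all the predictors $\bar f_F$ say that $\sum_iw_iq_i=0$ for every $q\in\mathcal Q$.

The dimension $D$ of $\mathcal Q$ satisfies $d\le D\le(k+1)d$. Every $q\in\mathcal Q$ vanishes on the common kernel of $\eta_0$ and $U$, so it has at most $k+1$ positive eigenvalues.

We construct a Gaussian law under which all these forms have mean zero. Choose orthonormal coordinates $z_c=(u',u'')$ with $u'$ spanning $U$, and split $u_0=y'+y''$ accordingly. Under $Q$, take independent variables
$$u'\sim N(0,aI),\qquad \eta_0\sim N(0,b),\qquad u''\sim N(0,I),\qquad \nu'\sim N(0,I),$$
and put $\nu=\nu'-\mu(y'+\eta_0)$. Here $a=(1+s/k)^{-1}$ and $b=(1+s)^{-1}$. Terms involving $a$ are omitted if $k=0$.

Under $Q$, the vector $z_s=\mu y''+\nu'$ is independent of $r_F$. For $\phi\in A$, we have $\mathbb E_Q[r_F\phi]=a\,\mathbb E[(u_0-\bar f_F)\phi]=0$. So $\mathbb E_Qq=0$ on $\mathcal Q$. The chain rule gives
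$$\mathrm{KL}(Q\|\mathbb P)\le\frac k2(a-1-\log a)+\frac12(b-1-\log b)+\frac s2(a+b)=\log\Gamma_k .$$

Let $X\in\mathbb R^D$ list the values of a basis of $\mathcal Q$ at one sample. By Lemma B.1, its depth is at least $c/((k+1)\Gamma_k)$. By (A1), for some $n\le C(k+1)^2d\,\Gamma_k$, a nonzero $w\ge0$ with $\sum_iw_iX_i=0$ exists with probability at least $1/2$.

It remains to check uniqueness. A nonzero polynomial vanishes with probability zero, so almost surely any $D$ of the $X_i$ are linearly independent. Hence $w$ has more than $d$ positive entries. Almost surely any $d$ inputs are also linearly independent. The weighted loss is therefore strictly convex on every model. ∎

### B.3 Lower Bound

For $k\ge1$, write $u_0=\eta_1+\dots+\eta_k$, where the $\eta_j$ are independent core forms of variance $1/k$. For $0\le j<k$, let $F_j$ be the wide model with core features $\eta_1,\dots,\eta_j$. Let $F_k$ be the full model. The debiased residual of $F_j$ is $r_j=\eta_0+\sum_{l>j}\eta_l$.

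Put $\eta=(\eta_0,\dots,\eta_k)$ and $Y=r_0$. Then $\sqrt sY+\xi\in F_0$: it equals $z$ if $k\ge1$, and $z-\sqrt su_0$ if $k=0$.

Suppose $w$ debiases the chain exactly. We have $\langle r_j,\eta_l\rangle_w=0$ for $1\le l\le j$. Since $\eta_0=r_k$ and $\eta_j=r_{j-1}-r_j$, the variables $\eta_0,\dots,\eta_k$ are pairwise $w$-orthogonal. Together with the normal equations of $F_0$, this gives
$$\|Y\|_w^2=\sum_{j=0}^k\|\eta_j\|_w^2,\qquad \sqrt s\,\|Y\|_w^2+\langle Y,\xi\rangle_w=0,\qquad \sum_iw_iY_ig_i=0. \tag{4}$$
Define the following functions of a sample:
$$t=\sqrt s\,\frac{Y^2+|\eta|^2}{2|Y|}\ge\sqrt s\,|\eta|,\qquad b=t+\operatorname{sign}(Y)\,\xi .$$
Let $\mathbf b=(b_i)_{i\le n}$, and let $G$ have rows $\operatorname{sign}(Y_i)g_i$. The matrix $G$ is standard Gaussian and independent of $\mathbf b$. By (4), the nonzero vector $(w_i|Y_i|)_i$ is orthogonal to $\mathbf b$ and lies in $\ker G^\top$. So $\ker G^\top$ meets
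$$K=\{a\ge0:\ |a|=1,\ \langle a,\mathbf b\rangle=0\}.$$

For $a\in K$, we have $\langle Z,a\rangle\le|(Z-\sqrt{k+1}\,\mathbf b)_+|$. Set $\omega(\emptyset)=0$ and $\gamma=(k+1)/(k+2)$. Using $\mathbb E(Z_1-v)_+^2\le\frac12e^{-v^2/2}$ for $v\ge0$, we get
$$\mathbb E\,\omega(K)^2\le n(k+2)\,\mathbb E(Z_1-\sqrt\gamma\,t)_+^2\le\frac{n(k+2)}2\,\mathbb Ee^{-\gamma s|\eta|^2/2}\le\frac{n(k+2)}{2\gamma^{(k+1)/2}\Gamma_k}\le\frac{n(k+2)}{\Gamma_k}.$$
If $n\le p\,\Gamma_k/(16(k+2))$, Markov's inequality gives $\omega(K)\le\sqrt p/2$ with probability at least $3/4$. By (A2), suitable weights exist with probability at most $1/4+e^{-cp}$. This is below $1/2$ when $d_s\ge C$. ∎

## C. Proofs of Theorem 4.2, Corollary 4.3 and Proposition 4.5

Let $\psi_j=u_0+u_j$ for $1\le j\le k$. A model whose only core feature is $\psi_j$ has debiased predictor $\psi_j/2$. By (1), the excess risk of $a_j\psi_j+\beta_jz+\langle\delta_j,g\rangle$ is
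$$2(a_j-\tfrac12)^2+(1+2s)\beta_j^2+|\delta_j|^2. \tag{5}$$
If this is at most $1/100$, then $a_j\ge0.4$ and $|\beta_j|\le0.1/\sqrt s$. We write $\rho_j$ for the residual of the predictor fitted in the $j$-th model, and
$$\tau^2=\frac1k\sum_{j=1}^k\rho_j^2 .$$

**Proof of Theorem 4.2.** Take $F_0=\operatorname{span}(z)$ and $F_j=\operatorname{span}(\psi_j,z)$. Suppose $w$ debiases all of them to accuracy $1/100$. The fit $\beta_0z$ in $F_0$ also satisfies $|\beta_0|\le0.1/\sqrt s$.

Every model contains $z/\sqrt s$, whose residual has absolute value $b=|\xi|/\sqrt s$. Hence $\|\rho_j\|_w\le\|b\|_w$ for $0\le j\le k$. Since $w\ne0$, some sample satisfies
$$\rho_0^2+\tau^2\le2b^2 .$$

At this sample, $|\beta_jz|\le0.1(|y|+b)$ for all $j$. So $|y|\le\sqrt2\,b+0.1(|y|+b)$, which gives $|y|\le2b$. The identity $a_j\psi_j=\rho_0-\rho_j+(\beta_0-\beta_j)z$ now yields
$$0.4\,|\psi|/\sqrt k\le|\rho_0|+\tau+0.6\,b\le2.6\,b .$$
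Thus the sample satisfies $\xi^2\ge s|\psi|^2/(49k)$, a condition that does not involve $w$. The vector $\psi$ is independent of $\xi$ and has covariance at least $I$. So the condition has probability at most
$$\mathbb Ee^{-s|\psi|^2/(98k)}\le\big(1+s/(49k)\big)^{-k/2}.$$
A union bound over the samples completes the proof. ∎

**Proof of Corollary 4.3.** For the lower bound, take $k=d_c-1\ge s$ in Theorem 4.2 and use $\log(1+v)\ge v/(1+v)$. For the upper bound, use Theorem 4.1(a) and $(1+s/k)^k\le e^s$. ∎

**Proof of Proposition 4.5.** We may assume $\mathbb Ew^2<\infty$. Let $dQ=w\,d\mathbb P$, and consider the wide models with core feature $\psi_j$. Comparison with $z/\sqrt s$ shows that $H=(\xi^2-s\tau^2)/4$ has $\mathbb E_QH\ge0$.

Under $\mathbb P$, condition on $(u_0,\eta_0,\nu)$. The $\rho_j$ are then independent Gaussians of variance at least $0.16$. Hence $\mathbb Ee^H\le\sqrt2\,(1+0.08s/k)^{-k/2}$. Two applications of Jensen's inequality give
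$$\log\mathbb Ew^2\ge\mathrm{KL}(Q\|\mathbb P)\ge\mathbb E_QH-\log\mathbb Ee^H ,$$
and the claim follows. ∎

## D. Proof of Theorem 4.4: Upper Bound

Here and in Appendix E, put $\Lambda=\varepsilon^{-1}\log(\varepsilon s)$ and let $d_s\to\infty$ with $\varepsilon,s,d_c$ fixed. Terms $o(1)$ tend to zero in probability, uniformly over models and predictors. Asserted events hold with probability tending to one.

Write a sample as $(\zeta,\nu)$, where $\zeta=(z_c,\eta_0)$ has fixed dimension. We read samples from a stream and count them at the end. Set
$$T=\lceil\tfrac12\log_2(\varepsilon s)\rceil,\qquad h^2=100T/\varepsilon,\qquad m=\lceil4d_s/h^2\rceil .$$

**Step 1: anchors.** Let $b_0$ be the first coordinate vector of $\mathbb R^{d_s}$. At stage $t=1,\dots,T$, keep the first $m$ fresh samples with $\langle\nu,b_{t-1}\rangle\in[h,h+1]$. Let $(\bar\zeta_t,\bar\nu_t)$ be their mean. Write the component of $\bar\nu_t$ orthogonal to $b_0,\dots,b_{t-1}$ as $\gamma_tb_t$, with $\gamma_t>0$ and $|b_t|=1$.

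The selection affects only the coordinate along $b_{t-1}$. Therefore $m\gamma_t^2\sim\chi^2_{d_s-t}$, and for some $h_t\in[h,h+1]$,
$$\bar\zeta_t=o(1),\qquad \bar\nu_t=h_tb_{t-1}+\gamma_tb_t+\sum_{j\le t-2}o(1)\,b_j,\qquad \gamma_t=h/2+o(1). \tag{6}$$
Put $\lambda=\prod_t(-\gamma_t/h_t)$. Then $s\lambda^2\le(1+o(1))\,s\,4^{-T}\le2/\varepsilon$.

**Step 2: interpolation.** We claim that every wide model $F$ contains a predictor $f^\circ$ that fits all anchors exactly and satisfies
$$\mathcal R(f^\circ)\le\mathcal R(\bar f_F)+\varepsilon/3. \tag{7}$$
Let $E=\operatorname{span}(b_0,\dots,b_T)$. We seek $f^\circ=\bar f_F+\langle\theta'+\theta'',z_s\rangle$, with $\theta'\in\operatorname{span}(b_1,\dots,b_T)$ and $\theta''\in E^\perp$. Both vectors are orthogonal to $\mu$. So the equations to solve are
$$\langle\theta'+\theta'',\nu_i\rangle=r_F(\zeta_i)$$
at every anchor, where $r_F=y-\bar f_F$ has variance at most $2$.

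First average these equations over each batch. Since $\bar\nu_t\in E$, the averages involve only $\theta'$. By (6), they form a triangular system of fixed size, with bounded entries, diagonal $\gamma_t$ and right side $o(1)$. Its solution has $|\theta'|=o(1)$.

Next let $X_t$ be the matrix whose rows are the $\nu_i$ of batch $t$. Let $V\in\mathbb R^{(m-1)\times m}$ have orthonormal rows orthogonal to the all-ones vector. The remaining equations are
$$VX_t\theta''=V\big((r_F(\zeta_i))_{i\in\text{batch }t}-X_t\theta'\big),\qquad t=1,\dots,T. \tag{8}$$
Given the earlier stages, the restriction of $VX_t$ to $b_{t-1}^\perp$ is standard Gaussian and independent of $\bar\nu_t$. Later stages depend on batch $t$ only through $b_t$. Hence, given $b_0,\dots,b_T$, the stacked restrictions of the $VX_t$ to $E^\perp$ form a standard Gaussian matrix of size $T(m-1)\times(d_s-T-1)$. Since $Tm/d_s\to\varepsilon/25$, (A4) shows that its least singular value is at least $\sqrt{d_s}/2$.

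We have $\|X_t\|_{\rm op}=O(\sqrt{d_s})$, and the empirical second moment matrix of $\zeta$ over the anchors tends to $I$. So the stacked right side of (8) has squared norm at most $(2+o(1))Tm$, uniformly in $F$. There is thus a solution with $|\theta''|^2\le8\varepsilon/25+o(1)$. Equation (1) gives (7).

**Step 3: the other weighted samples.** Given the anchors, define a law $Q$ as follows. Start with a standard Gaussian vector $(\zeta,\nu')$. Replace its two orthonormal coordinates $y/\sqrt2$ and $\langle\nu',b_T\rangle$ by independent uniform variables on $[-\sqrt3,\sqrt3]$. Let $y'$ be an independent copy of the new $y$. Let $Q$ be the law of $(\zeta,\nu)$, where
$$\nu=\nu'+\sqrt s\,\lambda\,(y'-y)\,b_T .$$

The laws $Q$ and $\mathbb P$ differ only in the pair $(y/\sqrt2,\langle\nu,b_T\rangle)$, which is independent of the other coordinates under both. Under $Q$, this pair has density at most $1/12$ and squared norm at most $C(1+s\lambda^2)\le C/\varepsilon$. Hence $dQ/d\mathbb P\le e^{C/\varepsilon}$.

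By rejection sampling, select $M=\lceil Cd/\varepsilon^2\rceil$ fresh samples with law $Q$. By (A4), applied to $(\zeta,\nu',y'/\sqrt2)$, they estimate $\mathbb E_Q\rho^2$ within a factor $1\pm\varepsilon/20$ for all linear forms $\rho$.

Give weight $1$ to each anchor, weight $1/M$ to each of these samples, and weight $0$ to the rest. Let $\mathcal L$ be the weighted loss. Since $Q$ has a density, $\mathcal L$ is strictly convex on every model.

**Step 4: comparison with the test risk.** The residual of $f=\phi+\langle\theta,z_s\rangle$ is
$$\rho=y-\phi-\sqrt s\,\theta_1y-\langle\theta,\nu\rangle .$$
By (1), its coefficient vector in $(\zeta,\nu)$ has squared norm at most $2\mathcal R(f)$. Also $\mathcal R(f)\ge1$.

Suppose $\mathcal L(f)\le3$. Then the mean of $\rho$ over each batch is at most $\sqrt{3/m}$ in absolute value. By (6),
$$h_t\langle\theta,b_{t-1}\rangle+\gamma_t\langle\theta,b_t\rangle=o(1)\sqrt{\mathcal R(f)} .$$
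Iterating over $t$ gives $\theta_1-\lambda\langle\theta,b_T\rangle=o(1)\sqrt{\mathcal R(f)}$. Under $Q$,
$$\rho=\big[y-\phi-\langle\theta,\nu'\rangle-\sqrt s\,\theta_1y'\big]+\sqrt s\,\big(\theta_1-\lambda\langle\theta,b_T\rangle\big)(y'-y).$$
The bracket has second moment exactly $\mathcal R(f)$. Therefore
$$\mathbb E_Q\rho^2=(1+o(1))\,\mathcal R(f). \tag{9}$$

Equation (9) also holds for $f^\circ$, whose batch means vanish. By (7) and $\mathcal R(\bar f_F)\le2$, the minimizer $\hat f$ on $F$ satisfies $\mathcal L(\hat f)\le\mathcal L(f^\circ)\le3$. Applying (9) to both predictors,
$$\mathcal R(\hat f)\le(1+o(1))\,\frac{1+\varepsilon/20}{1-\varepsilon/20}\Big(\mathcal R(\bar f_F)+\frac\varepsilon3\Big)\le\mathcal R(\bar f_F)+\varepsilon .$$

**Step 5: sample count.** An anchor is accepted with probability at least $c\,e^{-(h+1)^2/2}$, and $h^2\le C\Lambda$. The construction therefore reads at most
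$$CTm\,e^{(h+1)^2/2}+2Me^{C/\varepsilon}\le d\,e^{C\Lambda}$$
samples. ∎

## E. Proof of Theorem 4.4: Lower Bound

Let $k=d_c-1$. We use the $k$ wide models whose only core feature is $\psi_j$, with the notation of Appendix C.

Let $c_1\le1$ be the small absolute constant chosen in (E1) below, and put $C_1=33/c_1^2$. Set
$$L=\frac{\Lambda}{48C_1},\qquad m=\lceil C_1\varepsilon p\rceil,\qquad n=\lfloor me^{L-1}\rfloor,\qquad \sigma=\tfrac12(\varepsilon s)^{-1/4}.$$
For small $\varepsilon$ and large $\varepsilon s$ and $d_s$, we have $3\le L\le k$, $3m\le\min(n,p/2)$ and $n\ge d\,e^{L/2}$. Also $\binom nm\le e^{mL}$ and $\binom n{3m}\le e^{3mL}$. It suffices to show that $n$ samples admit no suitable weights.

### E.1 Four Events

**(E1)** For $a\in[0.4,\infty)^k$ and $\beta\in\mathbb R^k$, let $\rho^\circ=(y-a_j\psi_j-\beta_jz)_{j\le k}$. For all such $a,\beta$ and all orthogonal projections $\Pi$ of rank $\lceil k/2\rceil$, at most $m$ samples satisfy $|\Pi\rho^\circ|\le2c_1\sqrt k$.

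To see this, condition on $(u_0,\eta_0,\xi)$. Then $\Pi\rho^\circ$ is Gaussian with covariance at least $0.16I$ on the range of $\Pi$, so its density is at most $1$. The ball in question has volume at most $(Cc_1)^{\lceil k/2\rceil}$, which is at most $e^{-k}$ for small $c_1$. These events are defined by quadratic inequalities in a fixed number of variables, so they form a VC class. The uniform law of large numbers and $m/n\ge e^{1-k}$ give (E1).

**(E2)** For every set $J$ of $m$ samples and every $H\in\mathbb R^{k\times p}$ with $\|H\|_{\rm op}^2\le2\varepsilon/k$, we have $\sum_{i\in J}|Hg_i|^2\le32\varepsilon p$.

Let $G_J$ have rows $g_i$, $i\in J$, and let $\|G_J\|_{(k)}$ be the Euclidean norm of its $k$ largest singular values. This is a 1-Lipschitz function of $G_J$, with mean at most $\sqrt k(\sqrt p+\sqrt m)$. By (A4) and a union bound, all $J$ satisfy
$$\|G_J\|_{(k)}\le\sqrt k(\sqrt p+\sqrt m)+2\sqrt{mL}\le4\sqrt{kp}.$$
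Since $H$ has rank at most $k$, we have $\|G_JH^\top\|_{\rm F}\le\|H\|_{\rm op}\|G_J\|_{(k)}$. This gives (E2).

**(E3)** Every matrix formed by at most $m$ of the $\nu_i$ has operator norm at most $\sqrt{d_s}+\sqrt m+2\sqrt{mL}$.

This follows from (A4) and the same union bound.

**(E4)** No $3m$ of the $\nu_i$ span a subspace within distance $\sigma$ of the first coordinate vector $b_0$.

For a fixed set of samples, the squared distance is distributed as $X/(X+X')$, with independent $X\sim\chi^2_{d_s-3m}$ and $X'\sim\chi^2_{3m}$. The distance is at most $\sigma$ with probability at most
$$\mathbb E\exp\Big(\frac{X+X'}4-\frac X{4\sigma^2}\Big)\le2^{d_s/2}\sigma^{d_s-3m}\le(2\sigma)^{d_s/2}=(\varepsilon s)^{-d_s/8}.$$
The number of sets is at most $e^{3mL}=(\varepsilon s)^{(1+o(1))d_s/16}$. This gives (E4).

### E.2 No Weights Exist on These Events

Suppose that (E1)–(E4) hold and that $w$ $\varepsilon$-debiases the $k$ models. By (5), $a_j\ge0.4$ and $|\delta_j|^2\le\varepsilon$.

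**Few samples have small residuals.** Let $\Delta$ have rows $\delta_j/\sqrt k$, so that $\|\Delta\|_{\rm F}^2\le\varepsilon$. Let $\Pi$ project on the $\lceil k/2\rceil$ left singular directions of $\Delta$ with the smallest singular values. Then $\|\Pi\Delta\|_{\rm op}^2\le2\varepsilon/k$.

We have $\tau=|\rho^\circ/\sqrt k-\Delta g|$. So a sample with $\tau\le c_1$ satisfies
$$|\Pi\rho^\circ|\le2c_1\sqrt k\qquad\text{or}\qquad|\Pi\Delta g|\ge c_1 .$$
By (E1), at most $m$ samples are of the first kind. By (E2) and $mc_1^2>32\varepsilon p$, fewer than $m$ are of the second. Hence $I=\{i:\tau_i\le c_1\}$ has at most $2m$ elements.

**The normal equations nearly express $b_0$ through these samples.** Each $\rho_j$ is $w$-orthogonal to its fitted predictor, to $z=\sqrt s\,y+\xi$ and to $g$. Therefore
$$\langle\rho_j,\xi\rangle_w=-\sqrt s\,\|\rho_j\|_w^2,\qquad\langle\rho_j,g\rangle_w=0. \tag{10}$$
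Uniqueness of the fit requires at least $d_s>2m$ positive weights, so $\|\tau\|_w>0$. Let $\bar\rho=\frac1k\sum_j\rho_j$, so that $|\bar\rho|\le\tau$, and put
$$v_i=-\frac{w_i\bar\rho_i}{\sqrt s\,\|\tau\|_w^2}.$$
Averaging (10) over $j$, and using $\tau_i>c_1$ outside $I$, gives
$$\sum_iv_i\nu_i=b_0,\qquad\sum_{i\notin I}|v_i|\le\frac1{c_1\sqrt s}.$$

Sort the indices outside $I$ by decreasing $|v_i|$, and cut them into consecutive blocks $I_1,I_2,\dots$ of size $m$, the last possibly smaller. Each entry in a block is at most the average of the preceding block in absolute value. Hence $\sum_{l\ge2}|v_{I_l}|\le1/(c_1\sqrt{ms})$. By (E3),
$$\Big|b_0-\sum_{i\in I\cup I_1}v_i\nu_i\Big|\le\frac{\sqrt{d_s}+\sqrt m+2\sqrt{mL}}{c_1\sqrt{ms}}\le C\sqrt{\frac{\log(\varepsilon s)}{\varepsilon s}} .$$
The right side is below $\sigma$ once $\varepsilon s$ exceeds an absolute constant. Since $|I\cup I_1|\le3m$, this contradicts (E4). We conclude that
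$$N_\varepsilon(\mathcal F_{\rm wide})>n\ge d\,e^{L/2}=d\,(\varepsilon s)^{1/(96C_1\varepsilon)}. \qquad∎$$
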